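\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\seeding}{\textsc{Seeding}}
\newcommand{\paired}{\textsc{PairedSeeding}}

\title{Counting Anchor Points: How Many Centers Does\\
Individually Fair K-means Clustering Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of $k$ centers is $\beta$-fair for $n$ points if every point has a
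center within $\beta$ times the radius of its smallest ball holding $n/k$
points. For a fixed $k$, fairness can raise the $k$-means cost by an unbounded
factor. Opening more centers is no obvious remedy, since the radii shrink as
$k$ grows. We determine how many centers are needed. For every dataset and
every $j$, some $k\le\lceil C^*j\rceil$ admits a $5$-fair clustering that costs
no more than the unconstrained optimum with $j$ centers, where
$C^*=\sqrt e/(2-\sqrt e)\approx4.69$. The constant $C^*$ is optimal, even on
the line and even if arbitrary constant losses in fairness and cost are
allowed. The result follows from a sharp inequality relating the numbers of
anchor points that greedy seeding selects for different $k$. We also show that
two values $k$ and $3k/2$ cannot both require almost all of their centers when
$\beta\ge3$, and that they can when $\beta<3$. As a consequence, on every
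dataset of polynomial aspect ratio, $3$-fairness costs only a constant factor
for most $k$ on a logarithmic scale.
\end{abstract}

\section{Introduction}

Individually fair clustering, introduced by \citet{JKL}, gives each data point
a guarantee adapted to the density around it. With $n$ points and $k$ centers,
a point $x$ is entitled to a center within a small multiple of $\delta_k(x)$,
the distance to its $\lceil n/k\rceil$-th nearest point. A series of papers
optimizes the $k$-means or $k$-median cost under this requirement
\citep{MV,CN,VY,BCEL,CFH}. Their guarantees compare the output with the best
\emph{fair} solution.

A user also wants to know how much is lost against the best solution overall.
For a fixed $k$ the loss is unbounded. In the example $\{-D,0,0,1,1,D\}$ of
\citet{JKL}, with $k=3$, fairness forces centers at $0$ and $1$, so the cost
grows with $D$ while the unconstrained optimum does not. In contrast,
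\citet{BCEL} measure costs close to those of ordinary $k$-means.

Their algorithm suggests a quantity to study. It greedily selects a set of
\emph{anchor points}, which is fair by itself, and keeps a center near each
anchor during a local search. All other centers are free to reduce the cost.
The analysis bounds the number of anchors by $k$, and for any single $k$ this
is tight. We ask:
\begin{quote}
\emph{Can one dataset force almost all centers to be anchors for many values
of $k$? How far must $k$ be increased before $j$ centers are free?}
\end{quote}
It is not clear in advance that any bound independent of $n$ exists. Adding
$j$ centers to a fair solution with $k$ centers preserves fairness for the old
radii $\delta_k$. But a solution with $k+j$ centers is judged by
$\delta_{k+j}$, and already $\delta_k(x)/\delta_{k+1}(x)$ can be infinite.

\medskip\noindent\textbf{Our contributions.}
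We answer the second question up to an additive constant. Let $\Opt_j$ be the
unconstrained optimum with $j$ centers, and let
\[
C^*=\frac{\sqrt e}{2-\sqrt e}=4.693\ldots
\]

\begin{theorem}\label{th:price}
\emph{(a)} For every dataset and every $j\ge1$ there is a
$k\le\lceil C^*j\rceil$ such that any $j$ centers can be extended to a $5$-fair
$k$-clustering. In particular, some $5$-fair $k$-clustering costs at most
$\Opt_j$. Given the radii, $k$ and the extension are found in $\tO(nj^2)$ time.

\emph{(b)} For all $j,\beta,M\ge1$ there is a dataset on the real line on
which, for every $k\le C^*j-12$, every $\beta$-fair $k$-clustering costs more
than $M\cdot\Opt_j$.
\end{theorem}

Behind this is an inequality for the number $a_k$ of anchors selected with
radii $\delta_k$ and fairness parameter $\gamma$
(Algorithm~\ref{alg:seeding}).

\begin{theorem}\label{th:anchors}
Let $k_1<\dots<k_L\le2k_1$ be positive integers, and put $k_{L+1}=2k_1$.

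\emph{(a)} If $\gamma\ge5$, then on every dataset
\begin{equation}\label{eq:main}
\sum_{i=1}^L\Big(\frac1{k_i}-\frac1{k_{i+1}}\Big)a_{k_i}\le\frac12 .
\end{equation}

\emph{(b)} Conversely, suppose that integers $1\le b_1\le\dots\le b_L\le2b_1$
satisfy \eqref{eq:main} in place of $a_{k_1},\dots,a_{k_L}$. Then for every
$\beta\ge1$ there is a dataset on the line on which, for every $i$, fairness
$\beta$ with radii $\delta_{k_i}$ requires at least $b_i$ centers.
\end{theorem}

The case $L=1$ is the known bound $a_k\le k$. The other cases say exactly how
often $a_k$ can be large. Define the \emph{share} of a set of integers
$E\subseteq[K,2K)$ as $\sum_{k\in E}\log_2(1+1/k)$, so that the whole interval
has share $1$.

\begin{corollary}\label{cor:share}
Let $\gamma\ge5$ and $\theta>0$. If $a_k\ge\theta k$ on a subset of $[K,2K)$ of
share $f>0$, then
\[
\theta\le\frac{1+1/K}{2+f\ln4-2^f}.
\]
For every $f\in(0,1]$, this is asymptotically optimal as $K\to\infty$, for any
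algorithm with any constant fairness factor.
\end{corollary}

Thus, for large $K$ and on every dataset, some $k\in[K,2K)$ leaves a
$1-1/\ln4-o(1)$ fraction of the centers free, which is over $27\%$. Half of the
interval leaves over $21\%$ free.

A different seeding rule gives a weaker saving with fairness factor $3$. For
statements about two values of $k$, this factor is the exact threshold.

\begin{theorem}\label{th:three}
Let $k<k'<2k$ and $\eta=\min\{k'/k-1,\,2-k'/k\}$.

\emph{(a)} A deterministic polynomial-time algorithm finds sets $S$ and $S'$,
with fairness factor $3$ for the radii $\delta_k$ and $\delta_{k'}$
respectively, such that
\[
\frac{|S|}k+\frac{|S'|}{k'}\le2-\frac{\eta^2}{400}.
\]

\emph{(b)} There is a finite metric space in which every fairness factor below
$3$ forces both $|S|\ge k-1$ and $|S'|\ge k'-1$.
\end{theorem}

This yields a comparison with the unconstrained optimum for the \emph{same}
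number of centers. Call $k$ \emph{log-uniform} if it is uniform in
$[2^i,2^{i+1})$ for a uniform $i\in\{0,\dots,\lfloor\log_2n\rfloor-1\}$.

\begin{corollary}\label{cor:most}
For all $c,\xi>0$ there is a constant $C$ such that the following holds for all
large $n$. On every set of $n$ distinct points with aspect ratio at most $n^c$,
with probability at least $1-\xi$ over a log-uniform $k$, some $3$-fair
$k$-clustering costs at most $C\cdot\Opt_k$.
\end{corollary}

The classical factor $2$ behaves differently. It can always be attained, but
for every $K$ there is a dataset on which its cost is arbitrarily large
compared with $\Opt_3$ for all $k\le K$ at once (Proposition~\ref{prop:two}).
So Theorem~\ref{th:price}(a) fails for factor $2$, whatever function of $j$
replaces $C^*j$.

\medskip\noindent\textbf{Additional related work.}
The greedy rule and the bound $a_k\le k$ go back to the density nets of
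\citet{CDG} and to \citet{JKL}; see also \citet{Ples}. \citet{JKL} plot the
number of selected points against the fairness parameter for a fixed $k$.
\citet{MV} show that optimal clusterings can be arbitrarily unfair. Against the
fair optimum, \citet{VY} obtain constant cost with fairness factor $3$ in
polynomial time, and faster algorithms are given by \citet{BCEL}, \citet{CFH}
and, for $k$-center, \citet{EFHSW}. We know of no earlier bound that relates
the numbers of anchors for different $k$.

The closest question we know comes from approval voting. \citet{BFKN} observe
experimentally that justified representation is usually achieved by far fewer
than $k$ candidates, so the other seats can serve a second goal.
\citet{EFIMSS} prove this for random ballots. We use free centers in the same
way, but our datasets are worst-case and only $k$ varies.

The constant $1/\ln4$ appears in the theorem of \citet{dBE} on the shortest arc
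when points are inserted one at a time on a circle. Our instances on the line,
in which groups split in two one after another, follow the pattern of their
extremal example. Their partitions refine each other, whereas anchor balls for
different $k$ need not be nested. For nested families, Lemma~\ref{lem:packing}
is a relative of the recurrence $F(a+b)=F(a)+F(b)+\min\{a,b\}$ studied by
\citet{McI}.

\section{Preliminaries}\label{sec:prel}

A dataset $X$ consists of $n$ points in a metric space with distance $\dist$.
As in \citet{JKL}, points may coincide and are counted with multiplicity. A
group of coinciding points is a \emph{stack}. The aspect ratio $\Delta$ is the
largest distance in $X$ divided by the smallest nonzero one. Evaluating a
distance takes unit time, and $\dist(x,\emptyset)=\infty$.

For $x\in X$ and an integer $k\ge1$, let $\delta_k(x)$ be the least $r\ge0$
such that at least $n/k$ points of $X$ are within distance $r$ of $x$. Write
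\[
B_k(x)=\{y\in X:\dist(x,y)\le\delta_k(x)\}.
\]
Then $|B_k(x)|\ge n/k$, and $\delta_k(x)$ is nonincreasing in $k$. All radii can
be computed by sorting in $O(n^2\log n)$ time. Like \citet{BCEL}, we treat them
as input when we state faster running times.

\medskip\noindent\textbf{Problem definition.}
A set $S$ of points of the metric space is \emph{$(\beta,k)$-fair} if
$\dist(x,S)\le\beta\delta_k(x)$ for all $x\in X$. If also $|S|\le k$, it is a
\emph{$\beta$-fair $k$-clustering}. Its cost is
$\cost(S)=\sum_{x\in X}\dist(x,S)^2$, and $\Opt_j$ is the least cost of $j$
centers, which we assume is attained. Given $j$, we seek a small $k$ and a fair
$k$-clustering whose cost is comparable with $\Opt_j$. Our proofs apply equally
to any fixed exponent $p\ge1$ in place of $2$.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} increases $k$ until the seeding leaves room for the
prescribed centers. These can come from any unconstrained clustering algorithm.
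Algorithm~\ref{alg:seeding} is the seeding used by \citet{BCEL}, with ties
broken arbitrarily.

\begin{algorithm}[ht]
\caption{Fair extension of a set of centers}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a dataset $X$, a set $T$ of $j$ centers
\FOR{$k\gets j+1,j+2,\dots$}
  \STATE $A_k\gets\seeding(X,\delta_k,5)$
  \IF{$|A_k|\le k-j$}
    \STATE \textbf{return} $k$ and $A_k\cup T$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\seeding}\label{alg:seeding}
\begin{algorithmic}[1]
\REQUIRE $X$, $\delta_k$, $\gamma$
\STATE $A_k\gets\emptyset$
\WHILE{some $x\in X$ has $\dist(x,A_k)>\gamma\delta_k(x)$}
  \STATE add to $A_k$ such a point $x$ with least $\delta_k(x)$
\ENDWHILE
\STATE \textbf{return} $A_k$
\end{algorithmic}
\end{algorithm}

The set $A_k$ is $(\gamma,k)$-fair, and we write $a_k=|A_k|$. Anchors are chosen
in nondecreasing order of radius, so
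\begin{equation}\label{eq:sep}
\dist(y,y')>\gamma\max\{\delta_k(y),\delta_k(y')\}
\qquad\text{for distinct }y,y'\in A_k .
\end{equation}
We call the sets $B_k(y)$, $y\in A_k$, the \emph{$k$-balls}. For $\gamma\ge2$
they are pairwise disjoint.

\subsection{Analysis (Proof of Theorems~\ref{th:price}(a) and~\ref{th:anchors}(a))}

To see why there should be a saving, suppose that $X$ consists of $k$ distant
groups of $n/k$ points. No group holds two disjoint balls until the quota drops
to $n/(2k)$. Until then the number of centers grows and the number of anchors
stays at $k$. The next two lemmas extend this picture to every dataset. The
first is geometric and the second is purely combinatorial.

\begin{lemma}\label{lem:meet}
If $\gamma\ge5$ and $k<k'$, then each $k'$-ball meets at most one $k$-ball.
\end{lemma}

\begin{lemma}\label{lem:packing}
Let $0<t_0\le t_1<\dots<t_L=2t_0$. For $1\le i\le L$, let $\mathcal F_i$ be a
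family of pairwise disjoint subsets of an $n$-element set, each of size at
least $t_i$. Suppose that for $h<i$ each member of $\mathcal F_h$ meets at most
one member of $\mathcal F_i$. Then
\[
2\sum_{i=1}^L(t_i-t_{i-1})|\mathcal F_i|\le n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:anchors}(a)]
Put $t_i=n/k_{L+1-i}$ for $0\le i\le L$, and for $i\ge1$ let $\mathcal F_i$
consist of the $k_{L+1-i}$-balls. By Lemma~\ref{lem:meet}, these families
satisfy the hypothesis of Lemma~\ref{lem:packing}. Divide its conclusion by
$2n$.
\end{proof}

Since $k_{L+1}=2k_1$, summation by parts gives, for any numbers $b_i$,
\begin{equation}\label{eq:parts}
2\sum_{i=1}^L\Big(\frac1{k_i}-\frac1{k_{i+1}}\Big)b_i
=\frac{2b_1-b_L}{k_1}+2\sum_{i=2}^L\frac{b_i-b_{i-1}}{k_i}.
\end{equation}
Let $\lambda=(C^*-1)/2=1.846\ldots$, which satisfies
\begin{equation}\label{eq:lambda}
2\ln\frac{1+2\lambda}{1+\lambda}=1 .
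\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:price}(a)]
Take $\gamma=5$ and $b=\lceil\lambda j\rceil$. Let $k_1,\dots,k_L$ be the
integers from $j-1+b$ to $j-1+2b$, so that $j<k_1$ and $k_L\le2k_1$. Suppose
that Algorithm~\ref{alg:main} has not stopped by $k=k_L$. Then
$a_{k_i}\ge b_i:=k_i-j+1$ for all $i$. Here $b_1=b$ and $b_L=2b$. The
coefficients in \eqref{eq:main} are nonnegative, so \eqref{eq:main},
\eqref{eq:parts} and \eqref{eq:lambda} give
\[
1\ \ge\ 2\sum_{k=j+b}^{j+2b-1}\frac1k\ >\ 2\ln\frac{j+2b}{j+b}\ \ge\ 1,
\]
a contradiction. The algorithm therefore stops at some $k\le k_L<C^*j+1$, and
this $k$ depends only on $X$ and $j$. The output has at most $k$ centers. It is
$(5,k)$-fair because it contains $A_k$, and it costs at most $\cost(T)$. Each
of the $O(j)$ calls to \seeding\ takes $O(n\log n+nj)$ time.
\end{proof}

Corollary~\ref{cor:share} is derived in Appendix~\ref{app:share}.

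\subsection{Proof of Lemma~\ref{lem:meet}}

Suppose that $B_{k'}(x)$, with $x\in A_{k'}$, meets $B_k(y_1)$ and $B_k(y_2)$
for distinct $y_1,y_2\in A_k$. Put $r=\delta_{k'}(x)$ and $r_i=\delta_k(y_i)$,
so that $\dist(x,y_i)\le r+r_i$.

We claim that $r\le\frac32r_1$. We may assume $r>r_1$. Then
$\delta_{k'}(y_1)\le r_1<r$. When the run for $k'$ selected $x$, the point $y_1$
was therefore no longer eligible: some earlier anchor $z$ had
$\dist(y_1,z)\le\gamma r_1$. Since $x$ was eligible,
\[
\gamma r<\dist(x,z)\le r+r_1+\gamma r_1 .
\]
Hence $r<\frac{\gamma+1}{\gamma-1}r_1\le\frac32r_1$, as claimed. It follows that
\[
\dist(y_1,y_2)\le r_1+2r+r_2\le5\max\{r_1,r_2\},
\]
which contradicts \eqref{eq:sep}.\qed

\subsection{Proof of Lemma~\ref{lem:packing}}

We build families $\mathcal I_0=\emptyset,\mathcal I_1,\dots,\mathcal I_L$, each
consisting of pairwise disjoint sets. Every member $B$ of $\mathcal I_i$ is taken
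from some $\mathcal F_h$ with $h\le i$, and carries the label $t(B)=t_h\le|B|$.

To obtain $\mathcal I_i$, classify each $B\in\mathcal F_i$ by the number of
members of $\mathcal I_{i-1}$ that it meets.
\begin{itemize}
\item If it meets none, insert $B$.
\item If it meets exactly one, replace that member by $B$.
\item If it meets at least two, do nothing.
\end{itemize}
Let $f_0,f_1,f_2$ count the sets of the three kinds. Each member of
$\mathcal I_{i-1}$ meets at most one member of $\mathcal F_i$. Therefore no
member is replaced twice, and
\begin{equation}\label{eq:inc}
|\mathcal I_{i-1}|\ge f_1+2f_2 .
\end{equation}
The new sets are disjoint from each other and from all retained sets.

Consider the potential
\[
\Phi_i=\sum_{B\in\mathcal I_i}\big(t(B)+t_i-2t_0\big),
\]
and put $d=t_i-t_{i-1}$. Changing $t_{i-1}$ to $t_i$ in the expression for
$\Phi_{i-1}$, with the labels kept fixed, adds $d|\mathcal I_{i-1}|$. Each
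replacement then raises a label by at least $d$. Each insertion adds
$2(t_i-t_0)\ge2d$. By \eqref{eq:inc},
\[
\Phi_i-\Phi_{i-1}\ge d(f_1+2f_2)+df_1+2df_0=2d|\mathcal F_i| .
\]
Finally, $\Phi_0=0$. Since $t_L=2t_0$ and the members of $\mathcal I_L$ are
disjoint, $\Phi_L=\sum_{B\in\mathcal I_L}t(B)\le n$. Summing over $i$ proves the
lemma.\qed

\section{Fairness factor three}\label{sec:three}

With $\gamma=3$, the value used by \citet{BCEL}, \seeding\ can select $k-1$
anchors for every $k$ in an arbitrarily long range
(Proposition~\ref{prop:two}). We need a different rule.

A ball of radius $r$ has diameter at most $2r$. So a center \emph{anywhere} in it
serves, with factor $3$, each point whose ball meets it and has radius at least
$r$. We use this freedom by running the seedings for $k$ and $k'$ together and
letting each center move once.

We refer to $k$ and $k'$ as the two \emph{sides}. Replacing every point by $kk'$
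copies changes no radius, so we assume that both $k$ and $k'$ divide $n$. Each
side $\sigma$ keeps a family of \emph{cells}, with one center in each, and a
growing set $U_\sigma$ of \emph{blocked} points.

\begin{algorithm}[ht]
\caption{\paired}\label{alg:paired}
\begin{algorithmic}[1]
\REQUIRE $X$, integers $k<k'<2k$
\STATE $w\gets\eta n/(12k')$, $U_k\gets\emptyset$, $U_{k'}\gets\emptyset$
\FOR{$(x,\sigma)\in X\times\{k,k'\}$, in nondecreasing order of $\delta_\sigma(x)$}
  \IF{$B_\sigma(x)\cap U_\sigma=\emptyset$}
    \STATE create a cell $Q\subseteq B_\sigma(x)$ of side $\sigma$ with $|Q|=n/\sigma$
    \STATE put its center at any point of $Q$, and set $U_\sigma\gets U_\sigma\cup Q$
  \ENDIF
  \WHILE{an unmarked cell $P$, of either side $\tau$, meets a cell $R$ of the
  other side with $|R\setminus U_\tau|\ge w$}
    \STATE move the center of $P$ to a point of $P\cap R$
    \STATE mark $P$, and set $U_\tau\gets U_\tau\cup R$
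  \ENDWHILE
\ENDFOR
\STATE \textbf{return} the centers $S$ of side $k$ and the centers $S'$ of side $k'$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis (Proof of Theorem~\ref{th:three}(a))}

A \emph{round} is one iteration of the outer loop. Each round creates at most
one cell, and each cell is marked at most once, so the running time is
polynomial. Cells of the same side are disjoint. Let $a$ and $a'$ be the final
numbers of cells of sides $k$ and $k'$. The theorem follows from the next two
lemmas.

\begin{lemma}\label{lem:fair3}
The set $S$ is $(3,k)$-fair and the set $S'$ is $(3,k')$-fair.
\end{lemma}

\begin{lemma}\label{lem:count3}
The quantity $\eps=(1-a/k)+(1-a'/k')$ is at least $\eta^2/400$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fair3}]
Fix $(x,\sigma)$ and put $r=\delta_\sigma(x)$. At the end of its round,
$B_\sigma(x)$ contains a point $y\in U_\sigma$, and all existing cells have
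diameter at most $2r$. The point $y$ was blocked in one of two ways. It may lie
in an existing cell of side $\sigma$, whose center never leaves that cell.
Otherwise it lies in an existing cell $R$ into which a center of side $\sigma$
has made its only move. In both cases $y$ is within $2r$ of a final center of
side $\sigma$. Hence $x$ is within $3r$ of that center.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count3}}

We show that if $\eps$ is small, the cells of the two sides are nearly nested.
This is impossible because their sizes have a ratio strictly between $1$ and
$2$.

\medskip\noindent\textbf{Few cells are marked.}
There are exactly $\eps n$ pairs $(y,\tau)$ such that $y$ lies in no final cell
of side $\tau$. Marking a cell of side $\tau$ adds at least $w$ new points to
$U_\tau$. They lie in no existing cell of that side, and later cells of that side
avoid them. So at most $\eps n/w$ cells are ever marked. Call the remaining
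cells \emph{still}.

Suppose that a cell $R$ meets a still cell of the other side $\tau$. The
\emph{first contact} of $R$ is the first round at whose end both $R$ and such a
still cell exist. Since the inner loop has stopped, $|R\setminus U_\tau|<w$ at
that moment. Call the points of this set the \emph{leftovers} of $R$.

A point is \emph{good} if it lies in a still cell on each side and is not a
leftover of any cell. Let $Z$ be the number of points that are not good. Every
cell has at most $n/k$ points, so
\begin{equation}\label{eq:Zup}
Z\le\eps n+\frac{\eps n}w\cdot\frac nk+w(a+a').
\end{equation}

\noindent\textbf{The good points form stars.}
Let $G$ be the bipartite graph on all cells in which two cells are adjacent if
they share a good point. Consider an edge $\{R,P\}$ with good point $y$, where
$P$ has side $\tau$ and was created after $R$. Both cells are still. The point
$y$ stayed outside $U_\tau$ until $P$ was created, and it is not a leftover of
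$R$. Hence the first contact of $R$ is exactly the round that created $P$.

It follows that $R$ has no neighbor created before $P$, as such a neighbor
would give an earlier first contact. It has no neighbor created after $P$
either, as the same argument applied to that neighbor would give a later first
contact. Thus every edge has an endpoint of degree one. Every component of $G$
is a star or a single vertex.

\medskip\noindent\textbf{Every star is unbalanced.}
Put $u=k'/k$, and note that $\eta\le1/2$. Consider a component with $i$ cells of
side $k$ and $i'$ cells of side $k'$. We claim that
\[
|iu-i'|\ge\eta(i+i')/3 .
\]
For a single vertex the left side is at least $1$. If $i'=1\le i$, then
$iu-1\ge i(u-1)\ge\eta(i+1)/2$. If $i=1$ and $i'\ge2$, then
$i'-u\ge i'-2+\eta\ge\eta(i'-1)\ge\eta(i'+1)/3$. This proves the claim.

The two sides of a component contain the same good points. Hence one of them
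contains at least
\[
\Big|\frac{in}k-\frac{i'n}{k'}\Big|=\frac n{k'}|iu-i'|\ge4w(i+i')
\]
points that are not good. A point lies in at most two cells, so summing over
the components gives $Z\ge2w(a+a')$. Together with \eqref{eq:Zup}, this yields
\[
w(a+a')\le\eps n\Big(1+\frac{12u}\eta\Big)\le\frac{25\eps n}\eta .
\]
We may assume $\eps\le1/2$. Then $a+a'\ge k(2-\eps)\ge3k'/4$, so the left side
is at least $\eta n/16$. Therefore $\eps\ge\eta^2/400$.\qed

\medskip
Corollary~\ref{cor:most} is derived in Appendix~\ref{app:most}.

\section{Lower bounds}\label{sec:lower}

The first two constructions lie on the line, and centers may be placed at any
real number. They use one observation. If a set of at least $n/k$ data points
has diameter at most $r$, then every $(\beta,k)$-fair set has a center within
$\beta r$ of it. In particular, a stack of at least $n/k$ points must carry a
center.

\subsection{Proof of Theorem~\ref{th:anchors}(b)}

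Let $n$ be a common multiple of the $k_i$. Place the following \emph{blocks} on
the line, with gaps greater than $2\beta$ between them:
\begin{itemize}
\item $2b_1-b_L$ blocks, each a single stack of $n/k_1$ points;
\item for each $h\ge2$, $b_h-b_{h-1}$ blocks, each made of two stacks of
$n/k_h$ points at distance $1$.
\end{itemize}
By \eqref{eq:parts} and the hypothesis, this uses at most $n$ points. Add any
remaining points to one stack.

There are $b_1$ blocks. Each has diameter at most $1$ and at least $n/k_1$
points, because $k_h\le2k_1$. So each needs its own center for every $k_i$. The
$b_i-b_1$ blocks with $2\le h\le i$ need a center on both stacks. In total at
least $b_i$ centers are needed for $k_i$.\qed

\subsection{Proof of Theorem~\ref{th:price}(b)}

The statement is vacuous for $j\le2$. Otherwise put
\[
J=j-2,\qquad b=\lfloor\lambda J\rfloor,\qquad K=J+2b .
\]
Then $1\le b\le2J$ and $K>C^*J-2>C^*j-12$.

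For each integer $\kappa$ with $J+b<\kappa\le K$, take a block of two stacks of
$n/\kappa$ points at distance $1$. By \eqref{eq:lambda},
\[
\sum_\kappa\frac2\kappa<2\ln\frac{J+2b}{J+b}\le1 .
\]
So if $n$ is a large multiple of $K!$, at least $j-1$ points remain. Use $j-1$
of them as \emph{outliers} and add the rest to one stack.

Pair block $\kappa$ with block $2J+3b+1-\kappa$ whenever these differ. This
gives $\lfloor b/2\rfloor$ pairs and at most one unpaired block. Leave a gap of
$3\beta$ inside each pair, so that a pair has diameter $r=3\beta+2$. Leave gaps
of $3\beta r$ between all other consecutive blocks. Finally, put the outliers at
distance at least $D$ from each other and from all blocks. One center in a block
and one on each outlier show that $\Opt_j$ is bounded independently of $D$.

Let $S$ be a $\beta$-fair $k$-clustering with $k\le K$, and let $D>2\beta r$. We
show that some data point is at distance at least $D/2$ from $S$. If $k<j$, this
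holds because $X$ has $j$ points at mutual distance at least $D$. For $k\ge j$,
we claim that at least $k-J$ centers lie within $\beta r$ of the blocks. At least
one of three cases applies.
\begin{itemize}
\item \emph{$k\ge K/2$.} Every block has at least $2n/K\ge n/k$ points and needs
its own center. Blocks with $\kappa\le k$ need two. The total is
$b+\max\{0,k-J-b\}\ge k-J$.
\item \emph{$b\le k<K/2$.} Every block with $\kappa\le2k$ needs its own center.
There are $2k-J-b\ge k-J$ such blocks.
\item \emph{$k<b$.} A pair of blocks $\kappa,\kappa'$ has at least
\[
\frac{2n}\kappa+\frac{2n}{\kappa'}\ge\frac{8n}{\kappa+\kappa'}
\ge\frac{8n}{8J+1}\ge\frac nk
\]
points, so it needs its own center. The number of pairs is at least
$(b-1)/2\ge b-1-J\ge k-J$.
\end{itemize}
At most $J=j-2$ centers remain for the $j-1$ outliers, so one outlier is at
distance at least $D/2$ from $S$. Hence $\cost(S)\ge D^2/4$, which exceeds
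$M\cdot\Opt_j$ for large $D$.\qed

\subsection{Proof of Theorem~\ref{th:three}(b)}

Take $m=(k')^2$ stacks of $s$ points each. Put $q=\lceil(m+1)/k\rceil$ and
$q'=\lceil(m+1)/k'\rceil\le q$. Since $q\le m/k+1$ and $m\ge k^2$, we have
$(k-1)q\le m$. Likewise $(k'-1)q'\le m$. Note that $k\ge2$, since $k<k'<2k$.

Fix $k'-1$ disjoint \emph{groups} of $q'$ stacks. For each group add one point,
its \emph{small hub}, joined to its stacks by edges of length $1$. For every set
$Q$ of $q$ stacks add one point $h_Q$, a \emph{large hub}, joined to the stacks
of $Q$ by edges of length $2$. The metric space is the vertex set of this graph
with shortest-path distances. Choose $s$ larger than the number of hubs, so that
$n\le(m+1)s$. Then small hubs have $\delta_{k'}\le1$ and large hubs have
$\delta_k\le2$.

The only locations at distance less than $3$ from a small hub are that hub and
its stacks. So a fairness factor below $3$ for $k'$ requires $k'-1$ centers.

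Associate with each location a set of at most $q$ stacks. For a hub, take the
adjacent stacks. For a stack, take its group, or the stack alone if it has no
group. The locations at distance less than $6$ from $h_Q$ are the stacks of $Q$,
the hubs adjacent to them, and the stacks of groups that meet $Q$. In each case
the associated set meets $Q$. Any $k-2$ centers leave at least $m-(k-2)q\ge q$
stacks outside their associated sets. If $Q$ consists of $q$ such stacks, then
$h_Q$ is at distance at least $6\ge3\delta_k(h_Q)$ from all these centers. So a
factor below $3$ for $k$ requires $k-1$ centers.\qed

\section{Conclusions and Future Works}

Individual fairness can consume all $k$ centers for a particular $k$, but with
factor $3$ or more it leaves a constant fraction free for most $k$. With factor
$5$ or more, matching the unconstrained optimum for $j$ centers takes
$C^*j+O(1)$ centers in the worst case.

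Two questions about the fairness factor remain. The least factor for which some
choice of fair sets always satisfies \eqref{eq:main} lies between $3$ and $5$,
by Theorems~\ref{th:three}(b) and~\ref{th:anchors}(a). We do not know its value.
We also do not know whether factors strictly between $2$ and $3$ leave a
constant fraction of the centers free for most $k$.
Theorem~\ref{th:three}(b) shows that a proof would have to consider more than
two values of $k$ at a time.

\appendix

\section{Proofs of the Corollaries}

\subsection{Proof of Corollary~\ref{cor:share}}\label{app:share}

Let the subset be $\{k_1<\dots<k_L\}$ and put $k_{L+1}=2k_1\ge2K\ge k_L+1$. Set
\[
x_i=\ln(k_{i+1}/k_i),\qquad y_i=\ln(1+1/k_i),\qquad\phi(x)=1-e^{-x}.
\]
Then $x_i\ge y_i$, $\sum_ix_i=\ln2$ and $\sum_iy_i=f\ln2$. Inequality
\eqref{eq:main} gives $\theta\sum_i\phi(x_i)\le1/2$. Since $\phi(y)\ge ye^{-y}$
and $e^{-y_i}\ge K/(K+1)$,
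\[
\phi(x_i)=\phi(y_i)+e^{-y_i}\phi(x_i-y_i)
\ge\frac K{K+1}\big(y_i+\phi(x_i-y_i)\big).
\]
The function $\phi$ is subadditive on $[0,\infty)$, so
\[
\sum_i\phi(x_i)\ge\frac K{K+1}\Big(f\ln2+\phi\big((1-f)\ln2\big)\Big)
=\frac K{K+1}\cdot\frac{2+f\ln4-2^f}2 .
\]
This proves the bound.

For optimality, fix $f\in(0,1]$ and $0<\theta<1/(2+f\ln4-2^f)$. Let the $k_i$ be
the integers in $[K,2^fK)$, whose share is at least $f$, and put
$b_i=\lceil\theta k_i\rceil$. Then $b_L\le\lceil2\theta k_1\rceil\le2b_1$. As
$K\to\infty$,
\[
\sum_i\Big(\frac1{k_i}-\frac1{k_{i+1}}\Big)b_i\ \longrightarrow\
\theta\big(f\ln2+1-2^{f-1}\big)<\frac12 .
\]
For large $K$ and any $\beta$, Theorem~\ref{th:anchors}(b) gives a dataset on
which every $(\beta,k_i)$-fair set has at least $\theta k_i$ centers, for all
$i$.\qed

\subsection{Proof of Corollary~\ref{cor:most}}\label{app:most}

Choose an integer $s\ge1$ with $116\cdot2^{-s/2}\le\xi/4$, and put $\eps=2^{-s}$.
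Call $k$ \emph{crowded} if every $(3,k)$-fair set has more than $(1-\eps)k$
centers. By Theorem~\ref{th:three}(a), two crowded values $k<k'<2k$ satisfy
$\eta<\sqrt{800\eps}<29\sqrt\eps$. Let $k$ be the least crowded value in
$[K,2K)$, if there is one. Every other crowded $k'$ in this interval has $k'-k$
or $2k-k'$ strictly between $0$ and $58\sqrt\eps K$. So the interval has at most
$1+116\sqrt\eps K$ crowded values.

Let $h=\lfloor\log_2n\rfloor$, and draw $i$ and $k$ as in the definition of a
log-uniform value. Note that $k<n$. The probability that $k$ is crowded or that
$i<s$ is at most $\xi/4+(2+s)/h$, which is at most $\xi/2$ for large $n$.

Otherwise some $(3,k)$-fair set leaves at least $\eps k\ge2^{i-s}$ centers free.
Adding an optimal set of $2^{i-s}$ centers gives a $3$-fair $k$-clustering $S$.
Define the nonincreasing function
\[
\psi(\ell)=\ln\Opt_{\min\{2^\ell,\,n-1\}} .
\]
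Then $\ln(\cost(S)/\Opt_k)\le\psi(i-s)-\psi(i+1)$.

Scale the smallest distance to $1$. Then $\Opt_1\le n\Delta^2$. Also
$\Opt_{n-1}\ge1/2$, because two points must share a center. Hence, for large $n$,
\begin{align*}
\sum_{i=s}^{h-1}\big(\psi(i-s)-\psi(i+1)\big)
&\le(s+1)\big(\psi(0)-\psi(h)\big)\\
&\le(s+1)\ln(2n\Delta^2)\le(s+1)(2c+2)h .
\end{align*}
The summands are nonnegative, so at most $\xi h/2$ of them exceed
$4(s+1)(c+1)/\xi$. The corollary follows with
$C=\exp\big(4(s+1)(c+1)/\xi\big)$.\qed

\section{Further Theoretical Considerations}

The following example shows that factor $2$ may leave at most one center free,
and that \seeding\ can do the same for every $\gamma<4$.

\begin{proposition}\label{prop:two}
For all $K\ge3$, $M\ge1$ and $\gamma\in[2,4)$ there is a dataset in a finite
metric space such that, for every $k$ with $2\le k\le K$:
\begin{enumerate}
\item[(i)] every $(2,k)$-fair set has at least $k-1$ centers;
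\item[(ii)] every $2$-fair $k$-clustering costs more than $M\cdot\Opt_3$;
\item[(iii)] \seeding\ with parameter $\gamma$ selects at least $k-1$ anchors.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $m=K^2$ stacks of $s=2^m+2$ points each, and lengths
$1\le\ell_1<\dots<\ell_m<4/\gamma\le2$. For every nonempty set $Q$ of stacks, add
a hub $h_Q$ joined to each stack of $Q$ by an edge of length $\ell_{|Q|}$. Attach
two outliers to one stack by edges of length $D\ge4$. Use shortest-path
distances on the vertex set. There are fewer than $s$ hubs and outliers in
total, so $ms\le n\le(m+1)s$.

Fix $k$, and let $q$ be the least integer with $qs+1\ge n/k$. Then
$1\le q\le m/k+1$, and hence $(k-1)q\le m$. A ball of radius less than $2$ around
a stack or an outlier has fewer than $2s\le n/k$ points. Such a ball around $h_Q$
contains only $h_Q$ and, once the radius reaches $\ell_{|Q|}$, the stacks of $Q$.
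Therefore $\delta_k(h_Q)=\ell_{|Q|}$ when $|Q|\ge q$, and every other point has
$\delta_k\ge2$. The least radius is $\ell_q$, attained exactly by the hubs of
$q$-element sets.

Let $|Q|=q$. A location within $2\ell_q$ of $h_Q$ is either a stack of $Q$ or a
hub $h_R$ with $|R|\le q$ and $R\cap Q\ne\emptyset$. Suppose that at most $k-2$
centers are not outliers. Discard every stack that carries a center, and the
stacks of $R$ for every center $h_R$ with $|R|\le q$. At least $m-(k-2)q\ge q$
stacks remain, and the hub of any $q$ of them has no center within $2\ell_q$.
So every $(2,k)$-fair set has at least $k-1$ centers that are not outliers. This
proves (i).

In a $2$-fair $k$-clustering, one outlier therefore carries no center, and the
cost is at least $D^2$. Since $\Opt_3$ is bounded independently of $D$, (ii)
holds for large $D$.

For (iii), suppose that \seeding\ has selected at most $k-2$ anchors, all of them
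hubs of $q$-element sets. Some $q$-element set $Q$ is disjoint from all these
sets. Then $h_Q$ is at distance at least $4>\gamma\ell_q$ from every anchor. So
the algorithm continues, and its next anchor again has the least radius
$\ell_q$. By induction it selects at least $k-1$ anchors.
\end{proof}

\end{document}
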